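# The number of terms that a roughness prior can support

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Good & Gaskins (1971) interpreted their penalty $4\alpha\int\gamma'^2+\beta\int\gamma''^2$, where $\gamma^2$ is the density, as minus the logarithm of a prior density. They suggested making this prior proper by expanding $\gamma$ in a very large number $r$ of Hermite functions. We find how large $r$ may be.

Suppose that there are $N$ observations from a density of finite variance and entropy, that $\alpha$ and $\beta$ are fixed, and that $r\to\infty$. The posterior distribution is consistent if and only if $r=o(N)$ when $\beta=0$, and if and only if $r=o(N^{3/2})$ when $\beta>0$. At the threshold an explicit fraction of the mass escapes to infinity, although the posterior mode stays consistent whenever $\alpha+\beta>0$.

Rescaling the penalty permits every $r=o(N^2)$, and the exponent 2 cannot be improved. For every sample, and every nonnegative combination of integrated squared derivatives of order at most $m$, the posterior mean density is everywhere at most an absolute constant times $(N+m)/\sqrt r$. The thresholds are derived from a general law for quadratic penalties.

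## 1. INTRODUCTION

A penalized likelihood is often justified as a posterior density, and this interpretation is what allows odds to be quoted for features of an estimated curve. Good & Gaskins (1971, §8) observed that their prior on the square root of a density cannot be normalized. Their remedy was to think of the Hermite expansion as ending after a trillion terms. They also wanted a further prior for the coefficients $(\alpha,\beta)$.

We show that unneeded terms, which do not spoil the consistency of the maximizer, act on the posterior distribution like additional observations placed far from the real ones. Table 1 gives the resulting limits on $r$. The first derivative penalty, with a fixed coefficient, supports no more terms in order of magnitude than no penalty at all.

**Table 1.** *Conditions for posterior consistency as $r\to\infty$, for a true density of finite variance and entropy*

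| Penalty | Condition | Status |
|---|---|---|
| $\alpha\ge0$ fixed, $\beta=0$ | $r=o(N)$ | necessary and sufficient |
| $\alpha\ge 0$ and $\beta>0$ fixed | $r=o(N^{3/2})$ | necessary and sufficient |
| A nonzero penalty above, times $\sqrt r$ | $r=o(N^2)$ | sufficient |
| Any fixed order; coefficients chosen from the data or given a prior | $r=O(N^2)$ | necessary |

The general law is proved in §3 and applied to Hermite functions in §5. The bound for all samples is in §6. Two remedies and the multivariate problem are treated in §7.

## 2. THE PRIOR AND ITS PHANTOM OBSERVATIONS

Let $V$ be a real subspace of $L^2(\mathbb R^p)$ of finite dimension $D\ge2$, with versions of a basis fixed so that point values are defined. Write $|\cdot|$ for the $L^2$ norm, $S$ for the unit sphere of $V$, and $\sigma$ for its surface measure.

A quadratic penalty is a form $\Phi(\gamma)=\langle A\gamma,\gamma\rangle$ on $V$ with eigenvalues $0\le a_1\le\dots\le a_D$. The prior is proportional to $e^{-\Phi}d\sigma$, a distribution of the type studied by Bingham (1974). Given $\gamma$, the observations $x_1,\dots,x_N$ are modelled as independent with density $f=\gamma^2$.

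Let $\lambda$ be the unique positive root of

$$\frac N\lambda+\frac12\sum_k\frac1{a_k+\lambda}=1,\tag{1}$$

and put $\theta=N/\lambda$ and $\nu=\lambda-N$. For $\kappa>0$ define

$$K_\kappa(x)=\sup_{v\in V,\ v\ne0}\frac{v(x)^2}{\Phi(v)+\kappa|v|^2},\qquad w(x)=\tfrac12\lambda K_\lambda(x).\tag{2}$$

Then $K_\kappa=\sum v_j^2$ for any basis orthonormal with respect to $A+\kappa$, and so $\int w=\nu$. We write $w(B)=\int_Bw$.

We call $\nu$ the number of *phantom observations* and $w$ their intensity. The name comes from the case where $V$ consists of step functions on $D$ cells and $\Phi=0$. The prior is then Dirichlet, and the posterior mean adds half an observation to each cell, in agreement with (1) and (2).

The second term of (1) equals $1-\theta$. It lies between $\frac12\theta\operatorname{tr}(A+N)^{-1}$ and $\frac12\operatorname{tr}(A+N)^{-1}$. Hence

$$\theta\to1\quad\text{if and only if}\quad\operatorname{tr}(A+N)^{-1}\to0.\tag{3}$$

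Except in the finite-sample bounds of §6, the observations are independent with a true density $f_0$ and distribution $P_0$, and $V$ and $\Phi$ are nonrandom but may depend on $N$. A function of $f$ *tends to zero under the posterior* if, for each $\delta>0$, the posterior probability that its modulus exceeds $\delta$ tends to zero in $P_0$-probability. The posterior is *consistent* if this holds for $\int|f-f_0|$.

The letter $C$ denotes constants that may change from line to line. They are absolute in §§3 and 6 and in Appendices A and B.

## 3. CONSISTENCY AND DILUTION

For a set $T$, which may depend on $N$, put

$$b=\inf_{\gamma\in S}\Big\{N\int f_0\log\frac{f_0}{\gamma^2}+\Phi(\gamma)\Big\},\qquad \ell=NP_0(T^c)+w(T).\tag{4}$$

Thus $b$ is the cost of approximating the truth, and $\ell$ is small when $T$ separates the real observations from the phantom ones.

**THEOREM 1.** *Let $N\to\infty$, with $a_2\le\lambda$.*

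*(i) If $b+\ell=o(\lambda)$, then $\int_T|f-\theta f_0|$ tends to zero under the posterior.*

*(ii) If $b+\ell\log(2+N/\nu)+\log\lambda=o(\nu)$, then, for any nonrandom sets $B=B_N\subset T^c$, the quantity $\{\lambda\int_Bf-w(B)\}/\nu$ tends to zero under the posterior.*

In these senses the posterior settles on the mixture $(Nf_0+w)/(N+\nu)$.

*Proof.* Write

$$L(\gamma)=\prod_i\frac{\gamma(x_i)^2}{f_0(x_i)},\qquad J=\pi^{-D/2}\det(A+\lambda)^{1/2}.$$

Appendix B shows that

$$J\int_SLe^{-\Phi}d\sigma\ge\theta^Ne^{\nu-\Xi},\qquad \Xi\ge0,\quad E\Xi\le C(1+\sqrt\nu+b+\ell).\tag{5}$$

For a positive bounded function $\chi$, the inequality $z\le\theta e^{z/\theta-1}$ gives

$$E\Big\{L(\gamma)\prod\chi(x_i)\Big\}\le\Big(\int\chi\gamma^2\Big)^N\le\theta^N\exp\Big(\lambda\int\chi\gamma^2-N\Big).$$

Consequently, for each $F\subset S$ there is a random variable $Y\ge0$ such that

$$\operatorname{pr}(F\mid\text{data})\le\frac{e^{\Xi}\,Y}{\prod\chi(x_i)},\qquad EY\le J\int_F\exp\Big\{\lambda\int(\chi-1)\gamma^2-\Phi\Big\}d\sigma .\tag{6}$$

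Fix a small $\eta>0$, and let $\chi_0$ be 1 on $T$ and $\eta$ elsewhere. Let $Q(F)$ be the bound for $EY$ in (6) when $\chi=\chi_0$. The expected number of observations outside $T$ is at most $\ell$, so $\log\prod\chi_0(x_i)=O_p(\ell)$.

We shall also use the following consequence of Appendix A(c). If $H$ is positive definite and its second smallest eigenvalue is at most $3\lambda$, then

$$J\int_Se^{-\langle H\gamma,\gamma\rangle}d\sigma\le6\lambda\{\det(A+\lambda)/\det H\}^{1/2}.\tag{7}$$

(i) Fix $0<\varepsilon\le\frac12$ and take $\eta=\frac12\varepsilon^2$. Choose a basis $v_j$, orthonormal for $A+\lambda$, such that $\lambda\int_Tv_iv_j=\mu_j\delta_{ij}$. Then $0\le\mu_j\le1$ and $\sum\mu_j=2w(T)\le2\ell$.

Let $U\subset L^2(T)$ be spanned by the restrictions of those $v_j$ with $\mu_j>\frac14$, so that $\dim U\le8\ell$. Let $R(\gamma)$ be the squared distance in $L^2(T)$ from $\gamma$ to $U$. For $\gamma=\sum c_jv_j\in S$,

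$$\Phi(\gamma)+\lambda(1-\eta)\int_{T^c}\gamma^2-\lambda R(\gamma)+\eta\lambda=\sum_jc_j^2\{1-(1-\eta)\mu_j-\mu_j1(\mu_j\le\tfrac14)\}.$$

Each expression in braces is at most 1 and at least $\max(\eta,1-2\mu_j)$. The logarithm of their product is therefore $O(\ell)$, and (7) gives

$$\int e^{\lambda R}dQ\le e^{\eta\lambda+o(\lambda)}.\tag{8}$$

By (6), the posterior probability that $R>\varepsilon^2$ tends to zero.

Take an $\varepsilon$-net of the unit ball of $U$ with at most $(3/\varepsilon)^{8\ell}$ points. For each point $u$, let $s_u$ be the sign of $\theta f_0-u^2$ on $T$ and zero elsewhere. If $R(\gamma)\le\varepsilon^2$, then $\int_T|\gamma^2-u^2|\le4\varepsilon$ for some $u$. If also $\int_T|\gamma^2-\theta f_0|>10\varepsilon$, then $\gamma$ belongs to

$$F_u=\Big\{\gamma:\int s_u(\theta f_0-\gamma^2)\ge2\varepsilon\Big\}.$$

Apply (6) to $F_u$ with $\chi_u=\chi_0+\varepsilon s_u$. The corresponding variable $Y_u$ satisfies

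$$EY_u\le\exp\Big(N\varepsilon\int s_uf_0-2\varepsilon^2\lambda\Big)Q(S).$$

By Hoeffding's inequality, the sums $\sum_is_u(x_i)$ differ from their means by $O_p[\{N(1+\ell)\}^{1/2}]$, uniformly in $u$. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we have, uniformly in $u$,

$$\sum_i\log\chi_u(x_i)\ge N\varepsilon\int s_uf_0-N\varepsilon^2-o_p(\lambda).$$

Apply Markov's inequality to $\sum_uY_u\exp(-N\varepsilon\int s_uf_0)$, and use (8) and $N\le\lambda$. The posterior probability of $\bigcup F_u$ is then at most $\exp\{-\frac12\varepsilon^2\lambda+o_p(\lambda)\}$. This proves (i).

(ii) Let $h$ be a function bounded away from zero and infinity, and let $A+h$ denote the form $\Phi(\gamma)+\int h\gamma^2$. We claim that

$$\log\det(A+h)-\log\det(A+\lambda)\ge2\int w\log(h/\lambda).\tag{9}$$

Choose a basis $v_j$ orthonormal for $A+\lambda$ and orthogonal for $A+h$. The left side is $\sum_j\log\{\Phi(v_j)+\int hv_j^2\}$. Since $\Phi(v_j)+\int\lambda v_j^2=1$, Jensen's inequality bounds the $j$th term below by $\int\lambda v_j^2\log(h/\lambda)$. Summation gives (9).

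Fix $0<\delta<1$, and put $t=\pm\delta/8$, $\eta=t^2$ and

$$h=\eta\nu+\lambda(1-\eta)1_{T^c}+t\lambda1_B.$$

The contribution of $T$ to the integral in (9) is $o(\nu)$, by hypothesis. On $T^c$ we have $\log(h/\lambda)\ge t1_B-3t^2$. Thus (7) and (9) give

$$\int\exp\Big[t\Big\{w(B)-\lambda\int_B\gamma^2\Big\}\Big]dQ\le e^{4t^2\nu+o(\nu)}.$$

Using both signs of $t$, we see that the set where $|\lambda\int_B\gamma^2-w(B)|>\delta\nu$ has $Q$-measure at most $\exp\{-\delta^2\nu/16+o(\nu)\}$. Since $\Xi=o_p(\nu)$ and $\ell=o(\nu)$, the result follows from (6). ∎

**COROLLARY.** *Suppose that $b=o(N)$ and $a_2\le N$. If $\operatorname{tr}(A+N)^{-1}\to0$, the posterior is consistent. If $w(B)=o(\lambda)$ for every bounded set $B$, then*

$$\int_B|f-\theta f_0|\qquad\text{and}\qquad\int|f-f_0|-2(1-\theta)\tag{10}$$

*tend to zero under the posterior, so that in this case the trace condition is also necessary.*

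*Proof.* For the first statement take $T=\mathbb R^p$, so that $\ell=\nu$, and use (3). For the second, let $T$ be a ball whose radius increases to infinity so slowly that $w(T)=o(\lambda)$. Then (i) applies, and each of $T$ and $T^c$ contributes $1-\theta+o(1)$ to $\int|f-f_0|$. ∎

In the second case the missing mass leaves every bounded set, so consistency fails even in the sense of weak convergence unless $\theta\to1$.

## 4. COMPARISON WITH EARLIER WORK

Most of the theory of the Good–Gaskins method concerns the maximizer. Existence was studied by de Montricher, Tapia & Thompson (1975). For the first derivative penalty, Klonias (1982) proved consistency and Eggermont & LaRiccia (1999) obtained optimal rates. Kozdoba, Perets & Mannor (2023) proved consistency of a multivariate variant. These results do not describe the posterior distribution.

Holy (1997) treated a prior on the square root by formal steepest descent, and Holbrook, Lan, Streets & Shahbaba (2020) computed with truncated Gaussian priors on the sphere. Equation (1) with $N=0$ is the saddle-point equation of the spherical model of Berlin & Kac (1952), and the comparison of the sphere with a normal distribution is borrowed from that subject.

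Bounding the numerator and denominator of a posterior probability separately is the method of Schwartz (1965), Barron, Schervish & Wasserman (1999) and Ghosal, Ghosh & van der Vaart (2000), who give sufficient conditions for convergence to the truth. For Gaussian priors on a log density over a compact set, van der Vaart & van Zanten (2008) give upper bounds on rates, and Castillo (2008) gives lower bounds.

Here the two bounds have to agree, determinant included, to within $o(\lambda)$ or $o(\nu)$ in the exponent. This identifies the false limit and gives a necessary and sufficient condition. We know of no earlier result of either kind for these priors, nor of a bound like that of §6. The closest analogue is the finding of Lassas & Siltanen (2004) that the mode and the mean under a total variation prior behave differently when a grid is refined.

## 5. THE HERMITE SYSTEM

Let $p=1$ and let $V=V_r$ be spanned by the Hermite functions $\phi_0,\dots,\phi_{r-1}$, where $\phi_0^2=\pi^{-1/2}e^{-x^2}$. In asymptotic statements the origin and scale are fixed in advance. Consider

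$$\Phi(\gamma)=\sum_{j=1}^m\alpha_j\int\{\gamma^{(j)}\}^2,\qquad q(\xi)=\sum_{j=1}^m\alpha_j\xi^{2j}\qquad(\alpha_j\ge0).\tag{11}$$

The Good–Gaskins penalty has $m=2$, $\alpha_1=4\alpha$ and $\alpha_2=\beta$.

The Fourier transform maps the complex span of $V_r$ onto the functions $P(\xi)e^{-\xi^2/2}$ with $\deg P<r$, and turns $\Phi$ into $\int q|P|^2e^{-\xi^2}$. Gaussian quadrature at the zeros $z_j$ of $\phi_{r+m}$ is exact for this integral and for the norm. Hence $A$ is a compression of $\operatorname{diag}\{q(z_j)\}$ to a subspace of codimension $m$. If $q_1\le q_2\le\cdots$ are the values $q(z_j)$ in order, interlacing gives

$$q_k\le a_k\le q_{k+m}.\tag{12}$$

We use the following classical consequences of Sturm's comparison theorem for $\phi_n''+(2n+1-x^2)\phi_n=0$ (Szegő, 1959, Chapter 6).

* Consecutive zeros are at least $\pi/\sqrt{2n+1}$ apart.
* Their spacing is asymptotic to $\pi/\sqrt{2n}$ in any range $|x|=o(\sqrt n)$.
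* The zeros divided by $\sqrt{2n}$ have limiting density $(2/\pi)\sqrt{1-y^2}$.
* For $n\ge r$, every open interval of length $\pi/\sqrt r$ within $[-\sqrt r,\sqrt r]$ contains a zero.

Let $n(\kappa)$ be the number of $a_k$ less than $\kappa$, and let $\zeta=\zeta(\kappa)$ be the largest number in $[0,\sqrt r]$ with $q(\zeta)\le\kappa$. Then

$$n(\kappa)\ge\tfrac12\zeta\sqrt r-m-1,\qquad \kappa K_\kappa(x)\le2\zeta.\tag{13}$$

The first inequality follows from (12) by counting zeros in $(-\zeta,\zeta)$. For the second, every $\gamma\in S$ satisfies

$$\gamma(x)^2\le\int|\gamma\gamma'|\le|\gamma'|\le\sqrt{2r},\tag{14}$$

because $\int(\gamma'^2+x^2\gamma^2)\le2r-1$. This settles the case $\zeta=\sqrt r$. Otherwise $q(\xi)\ge\kappa\xi^2/\zeta^2$ for $|\xi|\ge\zeta$, and we use

$$K_\kappa(x)\le\frac1{2\pi}\int\frac{d\xi}{\kappa+q(\xi)}.\tag{15}$$

Inequality (15) holds for any $V$, by Fourier inversion and the Cauchy–Schwarz inequality.

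From now on the true density is assumed to satisfy

$$\int|x|^2f_0<\infty,\qquad\int f_0|\log f_0|<\infty.\tag{16}$$

**THEOREM 2.** *Assume (16), fix $\alpha,\beta\ge0$ in the Good–Gaskins penalty, and let $r\to\infty$ with $N$. Then the quantities (10) tend to zero under the posterior. Moreover:*

*(i) If $\beta=0$ and $r/N\to c\in(0,\infty)$, then $\theta$ tends to the root in $(0,1)$ of*

$$c\theta=2(1-\theta)+8\alpha(1-\theta)^2.\tag{17}$$

*(ii) If $\beta>0$ and $r/N^{3/2}\to c\in(0,\infty)$, then $\theta$ tends to the root in $(0,1)$ of*

$$c^2\theta^3=16\beta(1-\theta)^4.\tag{18}$$

*In either case the posterior is consistent if and only if the stated ratio tends to zero, and $\theta\to0$ if the ratio tends to infinity. If $\alpha+\beta>0$, every maximizer of the penalized likelihood over $S$ gives a density that is consistent in $L^1$, however fast $r$ increases.*

*Proof.* Appendix C gives $b=o(N)$, and $a_2$ is bounded. Since $\nu\ge\frac14n(\lambda)$, (13) shows that

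$$\sup w\le C(\nu+1)/\sqrt r=o(\lambda).\tag{19}$$

The Corollary therefore applies.

Now hold $\theta$ fixed, put $\lambda=N/\theta$, and evaluate the second term of (1). By (12) we may replace the $a_k$ by the $q(z_j)$, with error $O(1/N)$. In case (i) the limit is

$$\frac{c\theta}\pi\int_{-1}^1\frac{\sqrt{1-y^2}}{1+8\alpha c\theta y^2}\,dy=\frac{c\theta}{1+\sqrt{1+8\alpha c\theta}}.$$

In case (ii) the relevant zeros are of order $\lambda^{1/4}=o(\sqrt r)$, and the term in $\alpha$ is negligible. The lower bound on the spacings controls the tails of the Riemann sum. The second term of (1) is thus asymptotic to

$$\frac{\sqrt{2r}}{2\pi}\int\frac{d\xi}{\lambda+\beta\xi^4}=\tfrac12r^{1/2}\beta^{-1/4}\lambda^{-3/4}\to\tfrac12c^{1/2}\beta^{-1/4}\theta^{3/4}.$$

The left side of (1) increases with $\theta$, and its limit is continuous and strictly increasing. The roots therefore converge, and equating the two displayed limits to $1-\theta$ gives (17) and (18).

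For fixed $N$ the root $\theta$ decreases with $r$, by interlacing. This gives the cases $c=0$ and $c=\infty$, and passage to subsequences gives the criterion for consistency. The maximizer is treated in Appendix D. ∎

As an illustration, take $\alpha=0$ and $\beta=\frac13$, which satisfy constraint (63) of Good & Gaskins, and take $r=10^{12}$. For their largest sample, $N=578$, formula (18) gives $\theta\approx10^{-5}$. It gives $\theta=\frac12$ only when $N\approx7\times10^7$. Their odds remain correct as a ratio of posterior densities on $S$, but above the threshold almost all the posterior probability lies far from the fitted curve.

Superfluous terms also have a cost below the threshold. Take $f_0=\phi_0^2$, which needs just one term, and $T=[-\sqrt{\log N},\sqrt{\log N}]$. Then $b=O(1)$ and $NP_0(T^c)\le1$. By (13), $\nu$ is at least of order $\min(r,\,r^{1/2}N^{1/4})$. If $r/\log^3N\to\infty$, (19) shows that Theorem 1(ii) applies. Taking $B=T^c$, we find that under the posterior

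$$\int(\sqrt f-\sqrt{f_0})^2\ge\{1-o(1)\}\frac{\nu}{N+\nu}.$$

## 6. A BOUND FOR ALL SAMPLES AND ALL COEFFICIENTS

One might try to avoid dilution by using higher derivatives, by estimating the coefficients, or by giving them a prior. The next theorem limits all three devices. It involves no true density, and so applies also to standardized observations.

**THEOREM 3.** *There is an absolute constant $C$ such that, for every $r$, every penalty (11) on $V_r$, and all real $x_1,\dots,x_N$ with $N\ge1$, the posterior mean density $\bar f$ satisfies*

$$\sup_x\bar f(x)\le C(N+m)/\sqrt r.\tag{20}$$

*Proof.* If $r<N+4$, use (14). Otherwise put

$$\kappa=\max(\lambda,a_{N+4}),\qquad M=\kappa-\frac12\sum_k\frac\kappa{a_k+\kappa}.$$

By (1), $N\le M\le\kappa$, and $M=N$ if $\kappa=\lambda$. We shall prove that

$$\bar f(x)\le CMK_\kappa(x).\tag{21}$$

The argument for (21) applies to any $V$ with $D\ge N+4$ for which the posterior is defined.

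Fix $x$. Let $V'$ consist of the members of $V$ that vanish at $x,x_1,\dots,x_N$; its codimension $d$ is at most $N+1$. Put $\|z\|^2=\Phi(z)+\kappa|z|^2$, and let $Z$ have density proportional to $e^{-\|z\|^2}$ on $V$. Write $Z=Y+Z'$, where $Z'\in V'$ and $Y$ is orthogonal to $V'$ for this norm. The two parts are independent, and the prior is the distribution of $Z$ given $|Z|^2=1$.

The likelihood depends only on $Y$ and is homogeneous of degree $2N$. Let $P^*$ be the distribution of $Y$ weighted by the likelihood. Under $P^*$, the variable $\|Y\|^2$ has the gamma distribution with index $N+\frac12d\le2N$. The posterior distribution of $Y$ has a density with respect to $P^*$ proportional to $g(y)$, the density at $\kappa$ of

$$X=\kappa|y+Z'|^2.$$

We bound $g$ above and below.

Let $a'_j$ be the eigenvalues of $\Phi$ on $V'$, and put $\rho_j=\kappa/(a'_j+\kappa)$ and $s^2=\sum\rho_j^2$. In the corresponding basis the coordinates of $\sqrt\kappa Z'$ are independent with variances $\frac12\rho_j$. All $\rho_j\le1$, and interlacing gives $\rho_1,\rho_2,\rho_3\ge\frac12$. For every $y$, the characteristic function of $X$ therefore has modulus at most

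$$\prod_j(1+u^2\rho_j^2)^{-1/4}\le\min\{(1+\tfrac14u^2)^{-3/4},\ (1+u^2)^{-s^2/4}\}.$$

Fourier inversion gives $g(y)\le C/s$.

Suppose now that $\|y\|^2\le\frac12N$, so that $\kappa|y|^2\le\frac12N$. Write $X=X_1+X_2$, where $X_1$ is the contribution of the first two coordinates in $V'$. These two variables are independent. Polar coordinates show that the density of $X_1$ at $t\ge0$ is at least $e^{-4t-2N}$. By interlacing,

$$\tfrac12\le M-\tfrac12N\le\kappa-EX_2\le M+\tfrac12(N+3)\le3M.$$

Also $\operatorname{var}X_2\le\frac12s^2+N$. By Appendix A(b), $X_2$ lies between $EX_2$ and $EX_2+\frac12$ with probability at least $1/(Cs\sqrt N)$. Convolution now gives $g(y)\ge e^{-CM}/s$.

Rescaling the gamma integral and using Markov's inequality, we have

$$P^*(\|Y\|^2\le\tfrac12N)\ge8^{-2N}P^*(\|Y\|^2\le4N)\ge\tfrac12\,8^{-2N}.$$

It follows that the posterior density of $Y$ with respect to $P^*$ is at most $e^{CM}$. The posterior mean of $\exp(\frac12\|Y\|^2)$ is then at most $e^{CM}2^{2N}$, and by Jensen's inequality that of $\|Y\|^2$ is at most $CM$. Since $\gamma(x)^2=Y(x)^2\le K_\kappa(x)\|Y\|^2$, this proves (21).

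For the Hermite system, (13) and (21) give

$$\bar f(x)\le C\,\frac M\kappa\,\frac{n(\kappa)+m+1}{\sqrt r}.$$

If $\kappa=a_{N+4}$, then $n(\kappa)\le N+3$ and $M\le\kappa$. If $\kappa=\lambda$, then $n(\kappa)\le4\lambda$ and $M=N\le\lambda$. In both cases (20) follows. ∎

Since (20) holds for all coefficients and all samples, it holds when the coefficients are chosen from the data. By averaging, it holds under any prior on the coefficients. Consistency implies that $\int|\bar f-f_0|\to0$ in probability, so for fixed $m$ it requires $r=O(N^2)$.

For fixed $m$ and $r\ge N$ the order of (20) is attained. Take $\Phi=0$ and all $x_i=0$. A beta integral gives

$$\bar f(0)=\frac{2N+1}{2N+r}\sum_{k<r}\phi_k(0)^2,$$

and the sum is of order $\sqrt r$.

A change of system does not give a useful limit as $r\to\infty$ with the sample fixed. Suppose that the penalty (11) is fixed and nonzero, and that the increasing spans are dense for the norm $\{\Phi(\gamma)+|\gamma|^2\}^{1/2}$. Wide disjoint bumps show that each $a_k\to0$, so that $\lambda\to\infty$. Then (15) and (21) show that $\bar f\to0$ uniformly.

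## 7. TWO REMEDIES, AND THE MULTIVARIATE CASE

Good & Gaskins mention a penalty for large variance in their Appendix E; we use the second moment about the origin, which is quadratic in $\gamma$. Their multivariate penalty is the sum over the coordinates of the univariate one.

**THEOREM 4.** *Assume (16), fix $\alpha,\beta\ge0$, and let $r\to\infty$ with $N$.*

*(i) Let $p=1$ and $\alpha+\beta>0$, and multiply the Good–Gaskins penalty by $\sqrt r$. The posterior is consistent whenever $r=o(N^2)$.*

*(ii) Let $p=1$, and add $\tau\int x^2\gamma^2$ to the Good–Gaskins penalty, with $\tau>0$ fixed. If $\beta>0$, the posterior is consistent however fast $r$ increases. If $\beta=0<\alpha$, it is consistent if and only if $r=o(N)$.*

*(iii) Let $p\ge2$, and let $V$ be spanned by the $r^p$ products of $\phi_0,\dots,\phi_{r-1}$. For the penalty $\sum_i\int\{4\alpha(\partial_i\gamma)^2+\beta(\partial_i^2\gamma)^2\}$, the posterior is consistent if and only if $r^p=o(N)$.*

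*Proof.* In every case each fixed function in the span has penalty $o(N)$. Hence $a_2=o(N)$, and $b=o(N)$ by Appendix C. We check the remaining conditions of the Corollary.

(i) For $j=1$ or $j=2$, the function $q$ is at least a positive multiple of $\sqrt r\,\xi^{2j}$. By (12) and the lower bound on the spacings,

$$\operatorname{tr}(A+N)^{-1}\le\frac2N+C\sqrt r\int\frac{d\xi}{N+q(\xi)}\le\frac2N+C\Big(\frac{\sqrt r}N\Big)^{1-1/(2j)}\to0.$$

(ii) Let $\beta>0$. A unit vector with penalty less than $t$ has at most $\frac1{16}$ of its squared norm outside $|x|\le4(t/\tau)^{1/2}$. The same is true of its Fourier transform outside $|\xi|\le2(t/\beta)^{1/4}$. The product of the two corresponding projections therefore maps it to a vector of norm at least $\frac12$.

This product has squared Hilbert–Schmidt norm $Ct^{3/4}$. Hence $n(t)\le Ct^{3/4}$ for all $r$, and

$$\operatorname{tr}(A+N)^{-1}=\int_0^\infty\frac{n(t)\,dt}{(t+N)^2}\le CN^{-1/4}.$$

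If $\beta=0<\alpha$, then $A\le Cr$, so the trace lies between $r/(N+Cr)$ and $r/N$. The added term can only decrease $K_\lambda$, so (15) gives $\sup w=O(\sqrt\lambda)$, and the trace condition is necessary.

(iii) The eigenvalues are sums of $p$ univariate eigenvalues. By (13) applied at $\kappa=\lambda/p$, we have $\nu/r^{p/2}\to\infty$. By (14), $\sup w\le(2r)^{p/2}$, which is therefore $o(\lambda)$. The trace condition is thus necessary and sufficient.

The eigenvalues are at most $Cr^2$, so the trace lies between $r^p/(N+Cr^2)$ and $r^p/N$. Since $p\ge2$, it tends to zero exactly when $r^p=o(N)$. ∎

Part (i) shows that the exponent 2 obtained in §6 is best possible. We have not determined whether some choice of coefficients gives consistency when $r/N^2$ tends to a small positive constant.

## APPENDIX A. Squared norms of normal vectors

Let $X$ be the squared norm of a normal vector with any mean, and let $X$ have standard deviation $s>0$.

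(a) *Both $\operatorname{pr}(X\le EX)$ and $\operatorname{pr}(X>EX)$ are at least $1/60$.*

The variable $W=X-EX$ is a sum of independent terms $u(Z^2-1)+vZ$, with $Z$ standard normal. Such a term has variance $2u^2+v^2$ and fourth cumulant $48u^2(u^2+v^2)$. Hence $EW^4\le15s^4$, and Hölder's inequality gives $E|W|\ge s/\sqrt{15}$. The positive and negative parts of $W$ each have mean $\frac12E|W|$, and the Cauchy–Schwarz inequality gives the claim.

(b) *We have $\operatorname{pr}(EX<X\le EX+\frac12)\ge1/\{C(1+s)\}$.*

The set $\{(z,t):|z|^2\le t\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). The distribution function $F$ of $X$ is therefore log-concave. By (a), $1/60\le F(EX)\le59/60$, and by Chebyshev's inequality $F(EX+11s)\ge120/121$. Concavity gives

$$\log F(EX+\tfrac12)-\log F(EX)\ge\min\{1,1/(22s)\}\log(7200/7139),$$

from which the claim follows.

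(c) *If $H$ is positive definite with smallest eigenvalues $h_1\le h_2$, then*

$$\int_Se^{-\langle H\gamma,\gamma\rangle}d\sigma\le2h_2\,\pi^{D/2}(\det H)^{-1/2}.$$

The integral is $2\pi^{D/2}(\det H)^{-1/2}$ times the density at 1 of $|Z|^2$, where $Z$ is centred normal with covariance $(2H)^{-1}$. By polar coordinates, the contribution of the first two coordinates to $|Z|^2$ has density at most $\sqrt{h_1h_2}$. Convolution preserves this bound.

## APPENDIX B. Proof of inequality (5)

Choose $\gamma_*\in S$ attaining the infimum in (4) to within 1. Let $A'$ be the compression of $A$ to the $L^2$ orthogonal complement of $\gamma_*$. Let $\xi$ be centred normal on that complement, with covariance $\frac12(A'+\lambda)^{-1}$. Interlacing and (2) give

$$\det(A'+\lambda)\le\frac{\det(A+\lambda)}\lambda,\qquad \nu-\tfrac12\le\lambda E|\xi|^2\le\nu,$$

$$\operatorname{var}(\lambda|\xi|^2)\le\nu,\qquad\operatorname{var}\xi(x)\le w(x)/\lambda.$$

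Let $G$ be the event $|\xi|^2\le E|\xi|^2$. It is symmetric under $\xi\to-\xi$ and has probability at least $1/60$. On $G$ put $t=(1-|\xi|^2)^{1/2}$ and $\gamma=t\gamma_*+\xi$. Then $\gamma\in S$ and $t^2\ge\theta$.

Surface measure on a hemisphere dominates Lebesgue measure on its projection. Therefore

$$J\int_SLe^{-\Phi}d\sigma\ge C^{-1}E\big[L(\gamma)\exp\{\lambda|\xi|^2-t^2\Phi(\gamma_*)-2t\langle A\gamma_*,\xi\rangle\}\,\big|\,G\big].\tag{22}$$

We apply Jensen's inequality to the right side. The cross term has conditional mean zero by symmetry, and $E(\lambda|\xi|^2\mid G)\ge\nu-C(1+\sqrt\nu)$.

To treat the likelihood, fix $x$ with $\gamma_*(x)\ne0$, as is almost surely the case at each observation. Put $\omega=\xi(x)/\gamma_*(x)$ and $s^2=\operatorname{var}\omega$. Averaging over the two signs of $\xi$ gives

$$E\{\log\gamma(x)^2\mid G\}\ge\log\gamma_*(x)^2+\log\theta+E(\log|1-\omega^2/t^2|\mid G).\tag{23}$$

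We show that the last term is at least $-C\min(1,s^2/\theta)$; we may assume $s>0$. Where $|1-\omega^2/t^2|\ge\frac12$, minus its logarithm is at most $\min(1,2\omega^2/\theta)$.

For $0<y\le\frac12$, let $P(y)$ be the probability that $G$ occurs and $|1-\omega^2/t^2|\le y$. This event implies $\omega^2\ge\frac12t^2\ge\frac12\theta$, so

$$P(y)\le\min(1,12s^4/\theta^2).$$

It also implies $|1-|\xi|^2-\omega^2|\le2y\omega^2$. Hence

$$P(y)\le\operatorname{pr}(\omega^2>s^2y^{-1/2})+\operatorname{pr}(|1-|\xi|^2-\omega^2|\le2s^2y^{1/2})\le Cy^{1/4}.$$

For the last step, note that $|\xi|^2+\omega^2$, written in standard normal coordinates, has an eigenvalue at least $s^2$. Given the other coordinates, the event confines the corresponding coordinate to a set of length at most $Cy^{1/4}$.

The geometric mean of the two bounds is $P(y)\le Cy^{1/8}\min(1,s^2/\theta)$. The remaining part of the expectation is at most $60\{P(\frac12)\log2+\int_0^{1/2}P(y)\,dy/y\}$ in modulus, which proves the assertion.

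Since $s^2/\theta\le w(x)/\{N\gamma_*(x)^2\}$, inequalities (22) and (23) give (5) with

$$\Xi=C(1+\sqrt\nu)+\Phi(\gamma_*)+\{-\log L(\gamma_*)\}_++C\sum_i\min\Big\{1,\frac{w(x_i)}{N\gamma_*(x_i)^2}\Big\}.$$

It remains to bound $E\Xi$. Since $EL(\gamma_*)\le1$, the third term has mean at most $b+2$. The sum has mean at most

$$NP_0(T^c)+4w(T)+NP_0(\gamma_*^2<\tfrac14f_0).$$

The last probability is at most $4\int(|\gamma_*|-\sqrt{f_0})^2\le4\int f_0\log(f_0/\gamma_*^2)$. The mean of the sum is therefore at most $4(\ell+b+1)$. ∎

## APPENDIX C. Approximation by Hermite functions

We show that, under (16), $\int f_0\log(f_0/\gamma^2)$ can be made arbitrarily small by a fixed finite Hermite expansion $\gamma$ of norm 1. It follows that $b=o(N)$ whenever $r\to\infty$ and each fixed expansion has penalty $o(N)$. The argument applies in any dimension.

For standard normal $Z$, put $\psi(u,v)=E\log(u+vZ)^2$. The difference $\psi(u,v)-\log(u^2+v^2)$ is continuous away from the origin and homogeneous of degree zero. It is therefore bounded, and it vanishes when $v=0$.

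Let $u_r$ be the projection of $\sqrt{f_0}$ on $V_r$, and pass to a subsequence converging almost everywhere. Let $\gamma$ be $u_r+\delta Z\phi_0$ divided by its norm. Then

$$E\int f_0\log(f_0/\gamma^2)\le\int f_0\{\log f_0-\psi(u_r,\delta\phi_0)\}+\log(1+\delta^2).$$

The expression in braces is at most $\log f_0-\log(\delta\phi_0)^2+C$, which is $P_0$-integrable by (16). By Fatou's lemma, the upper limit as $r\to\infty$ is at most the same bound with $\sqrt{f_0}$ in place of $u_r$. The expression in braces is then at most $C$ and tends to zero with $\delta$. A second application of Fatou's lemma shows that suitable $\delta$, $r$ and a value of $Z$ give the required $\gamma$.

## APPENDIX D. Consistency of the maximizer

Let $\hat\gamma$ be a maximizer in Theorem 2, with $\alpha+\beta>0$. Comparison with the function $\gamma_*$ of Appendix B gives

$$\log L(\hat\gamma)-\Phi(\hat\gamma)\ge-o_p(N).\tag{24}$$

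On $S$ we have $\sup\gamma^2\le|\gamma'|$ and $|\gamma'|^2\le C\{1+\Phi(\gamma)\}$. By (16),

$$\log L(\hat\gamma)\le N\log\{1+\Phi(\hat\gamma)\}+O_p(N),$$

so (24) implies $\Phi(\hat\gamma)=O_p(N\log N)$. The function $g(x)=|\hat\gamma(x)|$ thus satisfies $\int(g'^2+Ng^2)=O_p(N\log N)$.

In the Hilbert space with this squared norm, evaluation at a point has squared norm $1/(2\sqrt N)$. Put $\chi=\min(f_0^{-1/2},N^{1/8})$, and let $P_N$ be the empirical distribution. The linear functional $v\mapsto(P_N-P_0)(v\chi)$ is an average of independent centred terms, and its expected squared norm is at most $N^{-5/4}$. Consequently

$$P_N(g\chi)\le\int g\sqrt{f_0}+o_p(1).$$

By (24) and Jensen's inequality,

$$-o_p(1)\le\frac{\log L(\hat\gamma)}{2N}\le\log P_N(g\chi)+P_N\log(f_0^{-1/2}/\chi).$$

The last term is nonnegative, and its mean tends to zero by (16). Hence $\int g\sqrt{f_0}\to1$ in probability, which is equivalent to $\int|\hat\gamma^2-f_0|\to0$. ∎

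## REFERENCES

Barron, A., Schervish, M. J. & Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536–61.

Berlin, T. H. & Kac, M. (1952). The spherical model of a ferromagnet. *Phys. Rev.* **86**, 821–35.

Bingham, C. (1974). An antipodally symmetric distribution on the sphere. *Ann. Statist.* **2**, 1201–25.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist.* **2**, 1281–99.

de Montricher, G. F., Tapia, R. A. & Thompson, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3**, 1329–48.

Eggermont, P. P. B. & LaRiccia, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27**, 1600–15.

Ghosal, S., Ghosh, J. K. & van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–31.

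Good, I. J. & Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58**, 255–77.

Holbrook, A., Lan, S., Streets, J. & Shahbaba, B. (2020). Nonparametric Fisher geometry with application to density estimation. *Proc. 36th Conf. Uncertainty in Artificial Intelligence*.

Holy, T. E. (1997). Analysis of data from continuous probability distributions. *Phys. Rev. Lett.* **79**, 3545–8.

Klonias, V. K. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* **10**, 811–24.

Kozdoba, M., Perets, B. & Mannor, S. (2023). Sobolev space regularised pre density models. arXiv:2307.13763.

Lassas, M. & Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* **20**, 1537–63.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–43.

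Schwartz, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Geb.* **4**, 10–26.

Szegő, G. (1959). *Orthogonal Polynomials*, revised edition. New York: American Mathematical Society.

van der Vaart, A. W. & van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36**, 1435–63.

*Some key words:* Bingham distribution; Density estimation; Hermite functions; Posterior consistency; Roughness penalties; Spherical model; Truncated priors.
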